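\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newproof{pf}{\textbf{Proof}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{An asymptotically sharp coherence--isometry condition for $\ell_1$ recovery with frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ be the coherence of a real frame and $\delta_s$, $s\ge2$, the restricted isometry constant of the normalized frame. We determine, up to $1/(2s)$ in $\delta_s$, which bounds on $\mu s$ and $\delta_s$ guarantee that $\ell_1$ minimization, weighted by the norms of the frame vectors, recovers all $s$-sparse signals. As $s\to\infty$, the critical value of $\delta_s$ under the constraint $\mu s\le\kappa$ tends to $\kappa+\frac1{2\kappa}-1$ for $\frac12<\kappa\le\frac1{\sqrt2}$, and to $\sqrt2-1$ for larger $\kappa$. Our sufficient condition also gives stability under noise, and the counterexamples can be taken to be unit norm tight frames. We also find the limiting threshold when an upper frame bound is prescribed.
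\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed sensing studies the reconstruction of a sparse vector from a small number of linear measurements (\cite{CT}, \cite{Donoho}). Most guarantees for its algorithms use one of two quantities. The coherence $\mu$ measures the angles between pairs of dictionary elements. The restricted isometry constant $\delta_s$ measures how far sets of $s$ elements are from being orthonormal.

For each quantity alone, the optimal condition for $\ell_1$ minimization is known. Cai, Wang and Xu \cite{CWX} showed that $\mu<1/(2s-1)$ gives stable recovery and cannot be relaxed. For matrices with arbitrary column norms, the sharp condition of order $s$ is $\delta_s<1/3$ \cite{CZ1}; for other orders see \cite{CZ3}, \cite{ZL}.

G\u avru\c ta, Zamani Eskandani and G\u avru\c ta \cite{GZG} extended the theorem of \cite{CWX} to frames with unequal norms, using the norms as weights. They also gave a condition for Orthogonal Matching Pursuit that involves both quantities:
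\begin{equation}\label{mixed}
\delta_s+\mu s<1 .
\end{equation}
This condition suffices for $\ell_1$ minimization too. Indeed, Cai and Zhang \cite{CZ2} proved recovery under $\delta_s+\theta_{s,s}<1$, and the restricted orthogonality constant $\theta_{s,s}$ of unit vectors is at most $\mu s$.

In this paper we find how far (\ref{mixed}) can be relaxed. For Orthogonal Matching Pursuit, a simple example shows that it is asymptotically optimal. For $\ell_1$ minimization the line $\delta_s+\mu s=1$ must be replaced, for large $s$, by an arc of a hyperbola tangent to it, followed by the horizontal line $\delta_s=\sqrt2-1$.

We use the notation of \cite{GZG}. Let $\mathcal F=\{f_1,\dots,f_N\}$ be nonzero vectors in a real $n$-dimensional Hilbert space, let $w_j=\|f_j\|$, and let $Tc=\sum_jc_jf_j$ be the synthesis operator. Put $\|c\|_{p,w}=(\sum_j|c_j|^pw_j^p)^{1/p}$ and
$$\mu=\max_{i\ne j}\frac{|\langle f_i,f_j\rangle|}{w_iw_j},\qquad
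\delta_s=\max_{0<\|c\|_0\le s}\frac{\big|\|Tc\|^2-\|c\|_{2,w}^2\big|}{\|c\|_{2,w}^2},$$
where $\|c\|_0$ is the number of nonzero entries of $c\in\mathbb R^N$. We write $c_S$ for the vector equal to $c$ on $S$ and to zero elsewhere. Throughout, $s\ge2$.

Given $y=Tc+z$ with $\|z\|\le\varepsilon$, consider the problem
$$(P_{1,w})\qquad\min_{\tilde c\in\mathbb R^N}\|\tilde c\|_{1,w}\quad\text{subject to}\quad\|y-T\tilde c\|\le\eta .$$
We say that $\mathcal F$ \emph{fails} if, for $\varepsilon=\eta=0$, some $s$-sparse $c$ is not the unique solution. By the null space criterion \cite[Theorem 4.5]{FR}, this happens if and only if $\|v_S\|_{1,w}\ge\|v_{S^c}\|_{1,w}$ for some nonzero $v\in\ker T$ and some $S$ with $|S|\le s$. The best possible condition in terms of upper bounds on $\mu$ and $\delta_s$ is therefore described by
$$\Delta_s(\kappa)=\inf\{\delta_s:\ \mathcal F\text{ fails and }\mu s\le\kappa\},$$
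where $n$ and $N$ are arbitrary. By \cite{CWX}, \cite{GZG}, no system fails when $\mu s$ is less than
$$\kappa_0=\frac s{2s-1}.$$

To state the answer, define
\begin{equation}\label{Lam}
\Lambda_s(\alpha,\theta)=\max_{k=0,\dots,s}\left[\frac{2k-s}{2(s-1)}\,\alpha+\sqrt{\frac{(s-2)^2}{4(s-1)^2}\,\alpha^2+\frac{k(s-k)}{s^2}\,\theta^2}\ \right],
\end{equation}
$$\varphi_s(x)=\Lambda_s(1-x,x),\qquad\Phi_s(\kappa)=\min_{0\le x\le\kappa}\varphi_s(x).$$
We prove that $\delta_s<\Phi_s(\mu s)$ gives stable recovery (Theorem \ref{stable}), and that
$$\Phi_s(\kappa)\le\Delta_s(\kappa)\le\Phi_s(\kappa)+\frac1{2s}\qquad(\kappa\ge\kappa_0).$$
For each $s$, the first inequality is an equality for infinitely many $\kappa$ (Theorem \ref{sharp}). For $s\ge4$, the function $\Phi_s$ is within a factor $1\pm s^{-2}$ of
\begin{equation}\label{Phi}
\Phi(\kappa)=\begin{cases}1-\kappa,&0\le\kappa\le1/2,\\[1mm]
\kappa+\dfrac1{2\kappa}-1,&1/2\le\kappa\le1/\sqrt2,\\[2mm]
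\sqrt2-1,&\kappa\ge1/\sqrt2 .\end{cases}
\end{equation}
Finally, Theorem \ref{bessel} gives the threshold, as $s\to\infty$, when an upper frame bound is prescribed as well.

\section{Preliminary results}

The substitution $f_j\mapsto f_j/w_j$, $c_j\mapsto w_jc_j$ preserves $\mu$, $\delta_s$ and $(P_{1,w})$. In the proofs we therefore assume $w_j=1$ and omit $w$. Let $G$ be the Gram matrix of the normalized system, and put
$$K=I-G,\qquad q(c)=\langle Kc,c\rangle=\|c\|_2^2-\|Tc\|^2 .$$
The matrix $K$ has zero diagonal, $|K_{ij}|\le\mu$, and $\delta_s$ is the largest norm of a principal submatrix of $K$ of order at most $s$. Padding $K$ with zero rows and columns, we may assume $N\ge2s$.

We first record the properties of the function (\ref{Lam}). Put $\varphi(x)=1-x$ for $0\le x\le\frac12$ and $\varphi(x)=x+\frac1{2x}-1$ for $x\ge\frac12$, so that $\Phi(\kappa)=\min_{0\le x\le\kappa}\varphi(x)$.

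\begin{lem}\label{norm}
\begin{enumerate}[$(i)$]
\item $\Lambda_s$ is a norm on $\mathbb R^2$ and a nondecreasing function of $|\alpha|$ and $|\theta|$. It equals $|\alpha|$ when $|\theta|\le\frac s{s-1}|\alpha|$. Thus $\varphi_s$ is convex, and $\varphi_s(x)=1-x$ on $[0,\kappa_0]$.
\item Let $\kappa^*$ be the largest minimizer of $\varphi_s$. Then $\kappa^*=\kappa_0$ for $s=2,3$, and $\kappa_0<\kappa^*\le1$ for $s\ge4$.
\item For $s\ge4$ we have $|\varphi_s/\varphi-1|\le s^{-2}$ on $[0,\infty)$, and hence $|\Phi_s/\Phi-1|\le s^{-2}$.
\end{enumerate}
\end{lem}

\begin{pf}
$(i)$ Each term in (\ref{Lam}) is convex and positively homogeneous. The maximum is positive away from the origin and is even in each variable (replace $k$ by $s-k$). So it is a norm with the stated monotonicity. For $\alpha=s-1$ and $\theta=s$, the term with $k=s-l$ equals
$$\tfrac12\Big[s-2l+\sqrt{(s-2+2l)^2-8l(l-1)}\Big]\le s-1,$$
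with equality exactly for $l=0,1$. Since $\Lambda_s(\alpha,0)=|\alpha|$, the rest follows by monotonicity.

$(ii)$ By the last computation, only the terms $k=s$ and $k=s-1$ attain the maximum in $\varphi_s(\kappa_0)$. Their derivatives in $x$ at $\kappa_0$ are $-1$ and $-(s^2-4s+2)/s^2$. The right derivative of $\varphi_s$ at $\kappa_0$ is the larger of these. It is positive for $s=2,3$ and negative for $s\ge4$. Also, $\varphi_s(x)\ge\Lambda_s(0,x)>\varphi_s(1)$ for $x>1$.

$(iii)$ On $[0,\frac12]$ we have $\varphi_s=\varphi$. For the remaining range it suffices to compare $\lambda=\Lambda_s(\alpha,\theta)$ with $L=(\alpha^2+\theta^2)/(2\theta)$ when $0\le\alpha\le\theta$ and $\theta>0$. Put
$$\sigma=\frac1{s-1},\qquad P=\theta^2+(1+\sigma)^2\alpha^2,\qquad Q=\theta^2+(1-\sigma)^2\alpha^2 .$$
With $\nu=(2k-s)/s$, the terms in (\ref{Lam}) are $\frac12\big[(1+\sigma)\alpha\nu+\sqrt{Q-\theta^2\nu^2}\big]$. From $PQ=(\theta^2+\alpha^2+\sigma^2\alpha^2)^2-4\sigma^2\alpha^4$ and $\alpha\le\theta$ we get
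$$\alpha^2+\theta^2\le\sqrt{PQ}\le(1+\sigma^2/2)(\alpha^2+\theta^2).$$
The Cauchy--Schwarz inequality gives $\lambda\le\sqrt{PQ}/(2\theta)\le(1+s^{-2})L$.

For the lower bound we may assume $\lambda\le\theta$, since $L\le\theta$. Then $\nu_0=2\lambda(1+\sigma)\alpha/P$ lies in $[0,1]$. For each admissible $\nu$,
$$0\le\big(2\lambda-(1+\sigma)\alpha\nu\big)^2-Q+\theta^2\nu^2=P(\nu-\nu_0)^2+\frac{4\lambda^2\theta^2}P-Q .$$
Choosing $|\nu-\nu_0|\le1/s$, we obtain $4\lambda^2\theta^2\ge PQ-P^2/s^2$. For $s\ge4$ we have $P\le\frac{25}{18}(\alpha^2+\theta^2)$ and $(\frac{25}{18})^2\le2-s^{-2}$. Hence $\lambda\ge(1-s^{-2})L$.
\end{pf}

Part $(i)$ of the next lemma is known (see \cite{KZ}). Part $(ii)$ applies the same averaging idea to two sets at once. It shows that the two quantities which (\ref{mixed}) bounds separately cannot both be large.

\begin{lem}[Basic Lemma]\label{basic}
Suppose that $\|f_j\|=1$ for all $j$. Let $u$ be a unit vector supported on a set $S$ with $|S|=s$.
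\begin{enumerate}[$(i)$]
\item For $r\ge s$ we have $\delta_r\le\frac{r-1}{s-1}\delta_s$.
\item If $u'$ is an $s$-sparse unit vector vanishing on $S$, then
$$\Lambda_s\big(q(u),\langle Ku,u'\rangle\big)\le\delta_s .$$
\item There is $\theta\in[0,\mu s]$ such that $\Lambda_s(q(u),\theta)\le\delta_s$ and, for every $d$ vanishing on $S$,
$$\langle Ku,d\rangle\le\theta\max\big\{\sqrt s\,\|d\|_\infty,\ \|d\|_1/\sqrt s\big\}.$$
\end{enumerate}
\end{lem}

\begin{pf}
Let $c$ be supported on a set with $r$ elements, and let $J$ be a uniformly random $k$-element subset of it. Since $K$ has zero diagonal,
\begin{equation}\label{avg}
\E\,c_J=\frac kr\,c,\qquad\E\|c_J\|_2^2=\frac kr\|c\|_2^2,\qquad\E\,q(c_J)=\frac{k(k-1)}{r(r-1)}\,q(c).
\end{equation}
Taking $k=s$ gives $(i)$.

$(ii)$ Let $\alpha=q(u)$, $\theta=\langle Ku,u'\rangle$ and $\gamma=q(u')$. Choose a set $S'$ of size $s$, disjoint from $S$, that supports $u'$. For $1\le k\le s-1$ and $l=s-k$, take independent uniformly random subsets $J\subset S$ and $J'\subset S'$ of sizes $k$ and $l$. For real $\xi,\zeta$, the vector
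$$Z=\xi\sqrt{s/k}\;u_J+\zeta\sqrt{s/l}\;u'_{J'}$$
is $s$-sparse. By (\ref{avg}), $\E\|Z\|_2^2=\xi^2+\zeta^2$, and $\E\,q(Z)$ is the quadratic form in $(\xi,\zeta)$ with matrix
\begin{equation}\label{Mk}
M_k(\alpha,\theta,\gamma)=\begin{pmatrix}\frac{k-1}{s-1}\,\alpha&\frac{\sqrt{kl}}s\,\theta\\[1mm]\frac{\sqrt{kl}}s\,\theta&\frac{l-1}{s-1}\,\gamma\end{pmatrix}.
\end{equation}
Therefore $\|M_k(\alpha,\theta,\gamma)\|\le\delta_s$.

Denote the $k$-th term of (\ref{Lam}) by $\lambda_k$. The eigenvalues of $M_k(\alpha,\theta,-\alpha)$ are $\lambda_k\ge-\lambda_{s-k}$, and both eigenvalues of (\ref{Mk}) are nondecreasing in $\gamma$. If $\gamma\ge-\alpha$, the larger eigenvalue gives $\lambda_k\le\delta_s$ for all $1\le k\le s-1$. If $\gamma\le-\alpha$, the smaller one gives $\lambda_{s-k}\le\delta_s$ for all these $k$. Finally, $\lambda_0,\lambda_s\le|\alpha|\le\delta_s$.

$(iii)$ Let $g=Ku$. Let $S'$ consist of $s$ indices outside $S$ with the largest $|g_j|$, and put $\theta=\|g_{S'}\|_2$. Since $|g_j|\le\mu\sqrt s$, we have $\theta\le\mu s$. Also $\theta=\langle Ku,u'\rangle$ for a unit vector $u'$ supported on $S'$, so $(ii)$ applies. If $d$ vanishes on $S$, $\|d\|_\infty\le\tau$ and $\|d\|_1\le s\tau$, then $\langle g,d\rangle\le\tau\|g_{S'}\|_1\le\tau\sqrt s\,\theta$.
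\end{pf}

The next two propositions provide the counterexamples.

\begin{prop}\label{blocks}
Let $m\ge s$ be an integer, let $0<x\le1$, and put
$$t=\frac xs,\qquad a=\frac{1-x}{s-1},\qquad a'=\frac{1-mt}{m-1}.$$
Split $s+m$ indices into sets $S$ and $S'$ of sizes $s$ and $m$. For $i\ne j$, let $K_{ij}$ equal $a$ inside $S$, $a'$ inside $S'$, and $t$ between the two sets, and let $K_{ii}=0$. Then $I-K$ has the eigenvalues $0$, $t(s+m)$, $1+a$, $1+a'$. It is the Gram matrix of a system $\mathcal F(m,x)$ of unit vectors that fails.
\end{prop}

\begin{pf}
On vectors with zero sum supported on $S$, respectively on $S'$, the matrix $I-K$ acts as $1+a>0$, respectively as $1+a'=m(1-t)/(m-1)>0$. On the span of $\mathbf 1_S/\sqrt s$ and $\mathbf 1_{S'}/\sqrt m$ it acts as
$$t\begin{pmatrix}s&-\sqrt{sm}\\-\sqrt{sm}&m\end{pmatrix}.$$
So it is positive semidefinite with the stated eigenvalues. Its kernel contains $v=m\mathbf 1_S+s\mathbf 1_{S'}$, and $\|v_S\|_1=\|v_{S'}\|_1$.
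\end{pf}

\begin{prop}\label{tight}
Let $\mathcal F$ be a system of unit vectors that fails, with Gram matrix $G$ and constants $\mu$, $\delta_s$. Let $A\ge\max\{2,\|G\|\}$ be an integer and let $0<\tau\le\mu$. Then there is a unit norm tight frame of redundancy $A$ that fails, has coherence $\mu$, and has restricted isometry constant of order $s$ at most $\delta_s+s\tau$.
\end{prop}

\begin{pf}
Let $g_j$ and $g_j'$ be the columns of the positive square roots of $G$ and $(AI-G)/(A-1)$. These are unit vectors, with Gram matrices $I-K$ and $I+K/(A-1)$.

Choose orthonormal bases $U_1,\dots,U_A$ of some Euclidean space such that vectors from different bases have inner products at most $\tau$ in absolute value. High tensor powers of the standard basis of $\mathbb R^2$, rotated by the angles $\pi i/(2A)$ for $0\le i<A$, have this property. Consider the vectors
$$g_j\otimes e\quad(e\in U_1),\qquad g'_j\otimes e\quad(e\in U_2\cup\dots\cup U_A).$$
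Their frame operator is $G\otimes I+(AI-G)\otimes I=AI$. Group them according to $e$. The diagonal blocks of their Gram matrix are $I-K$ or $I+K/(A-1)$, and all other entries are at most $\tau$ in absolute value. This gives both bounds. The new frame contains an isometric copy of $\mathcal F$, so it fails.
\end{pf}

We end this section with Orthogonal Matching Pursuit. It is proved in \cite[Theorem 5]{GZG} that, under (\ref{mixed}), every index maximizing $|\langle Tc,f_j\rangle|/w_j$ belongs to the support of the nonzero $s$-sparse vector $c$. The number $1$ in (\ref{mixed}) cannot be replaced there by a larger absolute constant.

\begin{prop}\label{omp}
For every $\kappa\in[\kappa_0,1]$ there are unit vectors with $\mu s=\kappa$ and $\delta_s+\mu s\le1+s^{-1/2}$, and a nonzero $s$-sparse $c$, such that $\max_j|\langle Tc,f_j\rangle|$ is attained at an index outside the support of $c$.
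\end{prop}

\begin{pf}
Define $K$ as in Proposition \ref{blocks} with $x=\kappa$, but let $S'$ consist of a single index. Then $I-K$ acts as $1+a$ on vectors with zero sum supported on $S$. On their orthogonal complement it has positive trace and determinant $\kappa(1-t)>0$. So it is a Gram matrix. Since $\kappa\ge\kappa_0$, we have $a\le t$ and $\mu=t$. Moreover,
$$\delta_s\le\|K\|\le(s-1)a+t\sqrt s\le1-\kappa+s^{-1/2}.$$
For $c=\mathbf 1_S$, all $s+1$ numbers $|\langle Tc,f_j\rangle|$ are equal to $\kappa$.
\end{pf}

\section{Main results}

For $c\in\mathbb R^N$ put $e_0=s^{-1/2}\min_{|S|\le s}\|c_{S^c}\|_{1,w}$. The passage from Lemma \ref{basic} to an error estimate follows the usual argument (see \cite{CZ2}, \cite{GZG}).

\begin{thm}\label{stable}
Suppose that $\Gamma=\Phi_s(\mu s)-\delta_s>0$. If $\|d\|_{1,w}\le\|c\|_{1,w}$ and $v=d-c$, then
$$\|v\|_{2,w}\le\frac{\sqrt{2(1+\delta_s)}}\Gamma\,\|Tv\|+\left(\frac{2\sqrt2\,\min\{\mu s,1\}}\Gamma+\frac1{\sqrt2}\right)e_0 .$$
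If $\|z\|\le\varepsilon\le\eta$ and $c^*$ solves $(P_{1,w})$, then $\|c^*-c\|_{2,w}$ obeys the same bound with $\eta+\varepsilon$ in place of $\|Tv\|$. In particular, $\mathcal F$ does not fail.
\end{thm}

\begin{pf}
We first show that
\begin{equation}\label{gap}
\Lambda_s(\alpha,\theta)\le\delta_s,\quad0\le\theta\le\mu s\qquad\Longrightarrow\qquad1-\alpha-\theta\ge\Gamma .
\end{equation}
If $\alpha+\theta\ge1$, then $x=\theta/(\alpha+\theta)$ satisfies $0\le x\le\mu s$ and $\varphi_s(x)\le\delta_s$, which contradicts $\Gamma>0$. So $\alpha+\theta<1$, and the triangle inequality gives
$$\Phi_s(\mu s)\le\Lambda_s(1-\theta,\theta)\le\delta_s+(1-\alpha-\theta).$$
This proves (\ref{gap}). Since $\Lambda_s(0,\theta)\le\Lambda_s(\alpha,\theta)$, the hypotheses of (\ref{gap}) also imply $\theta<1$.

Assume $v\ne0$, and let $S_0$ attain the minimum in $e_0$. We have
$$\|c\|_1\ge\|c+v\|_1\ge\|c_{S_0}\|_1-\|v_{S_0}\|_1+\|v_{S_0^c}\|_1-\|c_{S_0^c}\|_1,$$
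so $\|v_{S_0^c}\|_1\le\|v_{S_0}\|_1+2\sqrt s\,e_0$. This remains true when $S_0$ is replaced by a set $S$ of $s$ indices with the largest $|v_j|$. With $h=\|v_S\|_2$, it follows that
\begin{equation}\label{cone}
\|v_{S^c}\|_\infty\le h/\sqrt s,\qquad\|v_{S^c}\|_1\le\sqrt s\,(h+2e_0).
\end{equation}
Apply Lemma \ref{basic}$(iii)$ to $u=v_S/h$, and put $\alpha=q(u)$. By (\ref{cone}) and (\ref{gap}),
\begin{align*}
\sqrt{1+\delta_s}\,\|Tv\|\ge\langle Tu,Tv\rangle&=h-\alpha h-\langle Ku,v_{S^c}\rangle\\
&\ge(1-\alpha-\theta)h-2\theta e_0\\
&\ge\Gamma h-2\min\{\mu s,1\}\,e_0 .
\end{align*}
Again by (\ref{cone}), $\|v\|_2^2\le h^2+h(h+2e_0)\le2(h+e_0/2)^2$. These two estimates give the first claim.

If $\|z\|\le\varepsilon\le\eta$, then $c$ is feasible for $(P_{1,w})$. Hence $\|c^*\|_1\le\|c\|_1$ and $\|T(c^*-c)\|\le\eta+\varepsilon$, which gives the second claim.
\end{pf}

We now show that the hypothesis of Theorem \ref{stable} is optimal up to $1/(2s)$. For integers $m\ge s$ put
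$$D_m=(2s-1)m-s,\qquad x_m=\frac{s(m+s-2)}{D_m}=\kappa_0+\frac{2s(s-1)^2}{(2s-1)D_m}.$$
The sequence $x_m$ starts at $x_s=1$ and decreases to $\kappa_0$.

\begin{thm}\label{sharp}
For all $s\ge2$ and $\kappa\ge\kappa_0$,
$$\Phi_s(\kappa)\le\Delta_s(\kappa)\le\Phi_s(\kappa)+\frac1{2s}.$$
For $s=2,3$ we have $\Delta_s(\kappa)=\Phi_s(\kappa)=\frac{s-1}{2s-1}$ for all $\kappa\ge\kappa_0$. For $s\ge4$ we have $\Delta_s(\kappa)=\Phi_s(\kappa)$ at $\kappa=\kappa_0$ and at each of the infinitely many points $\kappa=x_m\le\kappa^*$. The value $\Delta_s(\kappa)$ does not change if only unit norm tight frames are admitted.
\end{thm}

\begin{pf}
The lower bound follows from Theorem \ref{stable}, because $\Phi_s$ is nonincreasing. The last assertion follows from Proposition \ref{tight} with $\tau\to0$.

As in \cite{CWX}, take $2s$ unit vectors with all inner products equal to $-1/(2s-1)$. Their sum is zero, so the system fails. It has $\mu s=\kappa_0$ and $\delta_s=\frac{s-1}{2s-1}=\Phi_s(\kappa_0)$. This settles $\kappa=\kappa_0$ and, by Lemma \ref{norm}$(ii)$, the cases $s=2,3$.

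Now let $s\ge4$ and $\kappa>\kappa_0$. For the system $\mathcal F(m,x_m)$, substitution gives
$$t=\frac{m+s-2}{D_m},\qquad a=-a'=\frac{m-s}{D_m}.$$
Thus $\mu=t$, that is, $\mu s=x_m$. Consider a principal submatrix of $K$ with $k$ indices in $S$ and $s-k$ in $S'$. For $k=0$ and $k=s$, its norm is $(s-1)a=1-x_m$. For $1\le k\le s-1$, it acts as $M_k(1-x_m,x_m,x_m-1)$ on the span of the two normalized indicator vectors, and its other eigenvalues are $\pm a$. Hence $\mathcal F(m,x_m)$ fails and has
$$\mu s=x_m,\qquad\delta_s=\varphi_s(x_m).$$
If $x_m\le\kappa^*$, then $\varphi_s(x_m)=\Phi_s(x_m)$ by convexity, which gives the equality cases.

For general $\kappa$, let $x=\min\{\kappa,\kappa^*\}\in(\kappa_0,1]$, so that $\Phi_s(\kappa)=\varphi_s(x)$. Since $D_m\ge2s(s-1)$,
$$x_m-x_{m+1}=\frac{2s(s-1)^2}{D_mD_{m+1}}\le\frac1{2s}.$$
So there is $m$ with $x-\frac1{2s}\le x_m\le x$. By Lemma \ref{norm}$(i)$,
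$$\Delta_s(\kappa)\le\Lambda_s(1-x_m,x_m)\le\Lambda_s(1-x_m,x)\le\varphi_s(x)+(x-x_m)\le\Phi_s(\kappa)+\frac1{2s}.$$
\end{pf}

\begin{cor}\label{limit}
Let $s\ge4$ and let $\Phi$ be given by (\ref{Phi}). If
$$\delta_s<(1-s^{-2})\,\Phi(\mu s),$$
then the conclusions of Theorem \ref{stable} hold. In particular, they hold whenever $\delta_s<(1-s^{-2})(\sqrt2-1)$. For every $\kappa>1/2$ we have $\lim_{s\to\infty}\Delta_s(\kappa)=\Phi(\kappa)$.
\end{cor}

\begin{pf}
Combine Theorems \ref{stable} and \ref{sharp} with Lemma \ref{norm}$(iii)$.
\end{pf}

The upper frame bound of $\mathcal F(m,x_m)$ tends to infinity with $m$. It is therefore natural to ask what happens under the additional hypothesis
\begin{equation}\label{upper}
\|Tc\|^2\le B\|c\|_{2,w}^2\qquad(c\in\mathbb R^N).
\end{equation}
For a unit norm tight frame, the best $B$ is the redundancy $N/n$. For $\frac12<\kappa\le\infty$ and $B>1$, put
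$$\chi_B(x)=\frac{(B-1)x}{4x(B-x)-B},\qquad
\Psi(\kappa,B)=\min_{\frac12\le x\le\min\{\kappa,B/2\}}\max\{\varphi(x),\chi_B(x)\}.$$
The choice $x=\frac12$ shows that $\Psi(\kappa,B)\le\frac12$.

\begin{thm}\label{bessel}
Fix $\frac12<\kappa\le\infty$ and $1<B<\infty$.
\begin{enumerate}[$(i)$]
\item If $s\ge4$, $\mu s\le\kappa$, (\ref{upper}) holds and $\delta_s<(1-s^{-1/2})\Psi(\kappa,B)$, then $\mathcal F$ does not fail.
\item For all large $s$ there is a system of unit vectors that fails, satisfies $\mu s\le\kappa$ and (\ref{upper}), and has $\delta_s\le\Psi(\kappa,B)+o(1)$ as $s\to\infty$. If $B$ is an integer, it can be taken to be a tight frame of redundancy $B$.
\end{enumerate}
\end{thm}

\begin{pf}
For $x\ge\frac12$ and $0\le b\le1$ define
$$H(x,b)=\max_{0\le p\le1}\big[p^2+(1-p)^2b-(2p-1)^2x\big].$$
This is nondecreasing in $b$. Unless $(x,b)=(\frac12,1)$, the maximum is attained at $p=(2x-b)/(4x-1-b)$ and equals $(x-b+bx)/(4x-1-b)$. In particular,
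\begin{equation}\label{H}
H(x,2x-1)=\varphi(x)\quad(x\le1),\qquad H\Big(x,\frac x{B-x}\Big)=\chi_B(x)\quad(x\le B/2).
\end{equation}

$(i)$ Suppose that $\mathcal F$ fails. Then there is $v\in\ker T$ such that, for a set $S$ of $s$ indices with the largest $|v_j|$,
$$\|v_S\|_2=1,\qquad\|v_{S^c}\|_\infty\le1/\sqrt s,\qquad\|v_{S^c}\|_1\le\sqrt s .$$
Put $b=\|v_{S^c}\|_2^2\le1$ and $x=\|Tv_S\|^2$. Since $Tv_{S^c}=-Tv_S$, we have $q(v_S)=1-x$ and $\langle Kv_S,v_{S^c}\rangle=x$. From $\delta_s<\frac12$ we get $x>\frac12$. Lemma \ref{basic}$(iii)$ gives $\theta\in[x,\mu s]$ with $\Lambda_s(1-x,\theta)\le\delta_s$. Hence, by Lemma \ref{norm},
\begin{equation}\label{first}
x\le\kappa,\qquad\delta_s\ge\varphi_s(x)\ge(1-s^{-2})\varphi(x).
\end{equation}
Applying (\ref{upper}) to $bv_S-v_{S^c}$ gives $(1+b)x\le Bb$. Therefore
\begin{equation}\label{second}
x\le B/2,\qquad b\ge x/(B-x).
\end{equation}

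Fix $p\in[0,1]$. Form a random set $J$ by including the indices independently, with probability $p$ for $j\in S$ and $(1-p)\sqrt s\,|v_j|$ for $j\notin S$. Let $Z_j=v_j$ on $J\cap S$, let $Z_j=\sgn(v_j)/\sqrt s$ on $J\setminus S$, and let $Z_j=0$ elsewhere. Then $\E Z=pv_S+(1-p)v_{S^c}$ and $\E\|Z\|_2^2\le1$. The coordinates of $Z$ are independent and $K$ has zero diagonal, so
$$\E\,q(Z)=q(\E Z)=p^2+(1-p)^2b-(2p-1)^2x .$$
The variable $r_j=|J\setminus\{j\}|$ is independent of $Z_j$, and its mean and variance are at most $s$. Thus $\E\max\{s,r_j\}\le s+\sqrt s$. By Lemma \ref{basic}$(i)$,
$$\E\,q(Z)\le\delta_s\sum_j\E Z_j^2\cdot\E\max\Big\{1,\frac{r_j}{s-1}\Big\}\le\frac{s+\sqrt s}{s-1}\,\delta_s=\frac{\delta_s}{1-s^{-1/2}} .$$
Maximizing over $p$ and using (\ref{second}) and (\ref{H}), we obtain $\delta_s\ge(1-s^{-1/2})\chi_B(x)$. Together with (\ref{first}), this gives $\delta_s\ge(1-s^{-1/2})\Psi(\kappa,B)$, a contradiction.

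$(ii)$ Let $x$ attain the minimum in $\Psi(\kappa,B)$. Since $\varphi(x)\le\frac12$, we have $x\le1$. Put
$$b=\max\Big\{2x-1,\frac x{B-x}\Big\}\in(0,1],\qquad m=\lfloor s/b\rfloor .$$
By (\ref{H}), $H(x,b)=\Psi(\kappa,B)$. The system $\mathcal F(m,x)$ fails. It has $st=x\le\kappa$, while $sa\to1-x$ and $sa'\to b-x$ as $s\to\infty$. Since $|b-x|\le1-x\le\frac12<\kappa$, we have $\mu s\le\kappa$ for large $s$. Also $t(s+m)\le x(1+1/b)\le B$, and $1+a$, $1+a'$ tend to $1$. So (\ref{upper}) holds for large $s$.

Let $c$ be an $s$-sparse unit vector, and write the sums of its entries over $S$ and $S'$ as $\xi\sqrt s$ and $\zeta\sqrt s$. Then $|\xi|+|\zeta|\le1$ and
$$q(c)=sa\,\xi^2+2x\,\xi\zeta+sa'\zeta^2-a\|c_S\|_2^2-a'\|c_{S'}\|_2^2=Y_b(\xi,\zeta)+o(1)$$
uniformly in $c$, where $Y_b(\xi,\zeta)=\xi^2+b\zeta^2-x(\xi-\zeta)^2$. We have
$$Y_b(\xi,\zeta)\le Y_b(|\xi|,|\zeta|)\le H(x,b),$$
$$-Y_b(\xi,\zeta)\le-Y_{2x-1}(\xi,\zeta)=Y_{2x-1}(\zeta,-\xi)\le H(x,b).$$
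Hence $\delta_s\le\Psi(\kappa,B)+o(1)$. For integer $B$, apply Proposition \ref{tight} with $A=B$ and $\tau=s^{-2}$.
\end{pf}

Two cases with no restriction on the coherence are easily evaluated from (\ref{H}). The function $\chi_B$ is smallest at $x=\sqrt B/2$, and there it dominates $\varphi$ if $B\le9/4$. The function $\varphi$ is smallest at $x=1/\sqrt2$, and there it dominates $\chi_B$ if $B\ge1+\sqrt2$. Thus
$$\Psi(\infty,B)=\frac14\Big(1+\frac1{\sqrt B}\Big)\quad\Big(1<B\le\frac94\Big),\qquad\Psi(\infty,B)=\sqrt2-1\quad(B\ge1+\sqrt2).$$
For unit norm tight frames, the limiting threshold for $\delta_s$ is therefore $(2+\sqrt2)/8=0.4267\ldots$ at redundancy $2$, and $\sqrt2-1=0.4142\ldots$ at every integer redundancy at least $3$.

We close with a comparison. If $\mu<1/(2s-1)$, then $\delta_s\le\mu(s-1)$ gives
$$\Gamma=1-\mu s-\delta_s\ge1-\mu(2s-1),\qquad2(1+\delta_s)\le3-\frac1{2s-1}.$$
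In this range the coefficient of $\eta+\varepsilon$ in Theorem \ref{stable} is at most the one in \cite{GZG}, and it agrees with the one obtained from \cite{CZ2} and $\theta_{s,s}\le\mu s$.

The gain is in the range $\mu s>\kappa_0$. There the conditions of \cite{CZ1} and \cite{CZ2} give $\delta_s<\max\{\frac13,1-\mu s\}$. Combining Lemma \ref{basic}$(i)$ with the condition $\delta_{3s/2}<1/\sqrt3$ of \cite{CZ3} raises $\frac13$, in the limit, to $2/(3\sqrt3)=0.3849\ldots$. For every $\kappa>\frac12$, the value $\Phi(\kappa)$ is strictly larger than both $1-\kappa$ and $2/(3\sqrt3)$, and by Corollary \ref{limit} no larger limit is possible. For fixed $s\ge4$, outside the equality cases of Theorem \ref{sharp}, we have determined $\Delta_s(\kappa)$ only to within $1/(2s)$.

\begin{thebibliography}{10}

\bibitem{CWX} T.T. Cai, L. Wang, G. Xu, Stable recovery of sparse signals and an oracle inequality, IEEE Trans. Inform. Theory 56 (2010) 3516--3522.

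\bibitem{CZ1} T.T. Cai, A. Zhang, Sharp RIP bound for sparse signal and low-rank matrix recovery, Appl. Comput. Harmon. Anal. 35 (2013) 74--93.

\bibitem{CZ2} T.T. Cai, A. Zhang, Compressed sensing and affine rank minimization under restricted isometry, IEEE Trans. Signal Process. 61 (2013) 3279--3290.

\bibitem{CZ3} T.T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inform. Theory 60 (2014) 122--132.

\bibitem{CT} E.J. Cand\`es, T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005) 4203--4215.

\bibitem{Donoho} D.L. Donoho, Compressed sensing, IEEE Trans. Inform. Theory 52 (2006) 1289--1306.

\bibitem{FR} S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, New York, 2013.

\bibitem{GZG} L. G\u avru\c ta, G. Zamani Eskandani, P. G\u avru\c ta, Frames for compressed sensing using coherence, arXiv preprint, May 2014.

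\bibitem{KZ} P. Koiran, A. Zouzias, Hidden cliques and the certification of the restricted isometry property, IEEE Trans. Inform. Theory 60 (2014) 4999--5006.

\bibitem{ZL} R. Zhang, S. Li, A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<\frac43)$, IEEE Trans. Inform. Theory 64 (2018) 1699--1705.

\end{thebibliography}

\end{document}
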